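# The Cost of Sensitive Optimality in Robust Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust Markov decision processes (MDPs), many policies can share the optimal worst-case average reward, and $n$-discount optimality ranks them by their early rewards. Value iteration with a discount factor increasing to 1 has been proposed as a way to obtain this sensitivity along with the optimal average reward. We determine how far that is possible. We first prove a lower bound for all iterations that average past Bellman updates. For any definable non-polytopal uncertainty set, such as a Kullback–Leibler (KL) ball, and any $n\ge1$, we construct a model with $O(n)$ states in which one policy is optimal at every discount factor. Yet every such iteration whose greedy policies are eventually $n$-discount optimal has Bellman residual $\Omega(t^{-1/n})$. For general compact sets, convergence can be impossible already at $n=1$. We then prove matching upper bounds. The exponent $1/n$ is exact, while the rate $O(1/t)$ is attainable for polytopes at every order and for all compact sets at order $0$.

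## 1 Introduction

A robust MDP evaluates a policy against the worst transition kernel in an uncertainty set (Iyengar 2005; Nilim and El Ghaoui 2005). For systems that run for a long time, the natural objective is the average reward. This objective ignores every finite initial segment of the rewards. Blackwell (1962) and Veinott (1969) refined it by comparing discounted values as the discount factor tends to 1.

Wang et al. (2023) developed a *limit method* for robust average-reward MDPs with compact uncertainty sets. At step $t$ it applies one robust Bellman update with discount factor $\gamma_t=\frac{t+1}{t+2}$. They proved that the values converge to the optimal average reward. They also proved that discount-optimal policies are average optimal when $\gamma$ is near 1 (their Theorem 5), and argued from this that the policy returned by the limit method is sensitive to early rewards.

The method never solves a discounted problem exactly, so this last step needs separate justification. We ask how much sensitivity can be obtained, with this schedule or any other, and at what cost in speed.

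### 1.1 Challenges and Contributions

- **We prove an $\Omega(t^{-1/n})$ lower bound for every definable non-polytopal uncertainty set.** It covers value iteration, its relative, damped and anchored variants, and the limit method, even with coefficients tuned to the instance. A single uncertain state–action pair suffices. The difficulty is that an iterate may mix arbitrarily many past updates. We handle this with a family of linear inequalities that mixing preserves.

- **We show that for general compact sets the guarantee stops at order 0.** The original schedule can miss $0$-discount (bias) optimality. Changing one constant in it gives bias optimality for all compact sets, at rate $O(1/t)$. At order 1, there is a 17-state model on which no convergent averaging iteration succeeds.

- **We match the lower bound and show that it disappears for polytopes.** The usual estimate for tracking a moving fixed point loses a factor $1/(1-\gamma_t)$. We remove this loss with a correction term, without assuming aperiodicity.

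The table gives the rates compatible with eventual $n$-discount optimality.

| Uncertainty sets | $n=0$ | $n\ge1$ |
|---|---|---|
| Polytopes | $O(1/t)$ | $O(1/t)$ |
| Definable, non-polytopal | $O(1/t)$ | $\Omega(t^{-1/n})$; every slower definable rate is attained |
| Compact | $O(1/t)$ | convergence can be impossible |

### 1.2 Related Work

**Robust average-reward MDPs.** Increasing discount factors were used by Hordijk and Tijms (1975) for ordinary MDPs and by Tewari and Bartlett (2007) for interval uncertainty. Grand-Clément, Petrik and Vieille (2023) showed that Blackwell optimal policies exist for definable sets, building on Bolte, Gaubert and Vigeral (2015), and may fail to exist for compact sets. Our Theorem 2 borrows their device of extreme points accumulating along a parabola, although in our models a Blackwell optimal policy exists. Wang and Atia (2026) give an anchored iteration whose greedy policies are eventually average optimal. We study the higher orders.

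**Sensitive optimality.** For ordinary MDPs, Federgruen and Schweitzer (1984) compute sensitive optimal policies by several coupled value iterations. Our Theorem 5 adapts Veinott's Laurent expansion and Sladký's (1974) link between sensitive optimality and higher-order Cesàro sums. Grand-Clément and Petrik (2023) and Allamigeon et al. (2026) bound the discount factor beyond which exact discounted solutions are Blackwell optimal. From the former we take the encoding of a polynomial as rewards along a path. In our Theorem 1 this threshold is zero, so the obstruction has a different cause.

**Lower bounds for fixed-point iterations.** Contreras and Cominetti (2023) prove an $\Omega(1/t)$ residual bound for general Mann iterations in normed spaces. Lee and Ryu (2025) prove one for a wider class of methods on average-reward MDPs with at least $t+2$ states. Our bound holds on a fixed finite model and comes from a requirement on the policies. We know of no earlier bound of this kind.

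## 2 Preliminaries and Problem Model

**Robust MDPs.** The state and action sets are finite and the rewards $r(s,a)$ are real. Nature chooses each transition row from a set $\mathcal P^a_s$, independently across pairs $(s,a)$. Write $\Delta_k$ for the probability simplex on $k$ points, $\sigma_K(x)=\min_{q\in K}q^\top x$, and
$$\mathbf Tx(s)=\max_a\{r(s,a)+\sigma_{\mathcal P^a_s}(x)\}.$$
Policies are stationary and deterministic. A policy is *greedy* for $x$ if it attains these maxima. We keep the standing assumption of Wang et al. (2023) throughout.

**Assumption 1.** Each $\mathcal P^a_s$ is compact, and every policy and kernel induce a unichain Markov chain.

Let $V^\pi_\gamma$ be the robust discounted value of $\pi$. The optimal value satisfies $V^*_\gamma=\mathbf T(\gamma V^*_\gamma)$. The optimal robust average reward $g^*$ does not depend on the state.

**Sensitive optimality.** A policy is *$n$-discount optimal* if
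$$\|V^*_\gamma-V^\pi_\gamma\|_\infty=o\big((1-\gamma)^n\big)\qquad(\gamma\to1).$$
The case $n=-1$ is average optimality, and $n=0$ is bias optimality. A Blackwell optimal policy, one that is optimal for all $\gamma$ near 1, is $n$-discount optimal for every $n$.

**Averaging schemes.** An *averaging scheme*, or general Mann iteration, is a sequence
$$x_t=\sum_{j<t}\mu_{t,j}\,\mathbf Tx_j+c_t\mathbf 1,\qquad \mu_{t,j}\ge0,\quad\sum_{j<t}\mu_{t,j}\le1,\qquad t\ge0.$$
The coefficients may depend on the model in any way. The class contains value iteration and its relative, damped and Halpern versions, started at zero. The *residual* is
$$\mathrm{res}_t=sp(\mathbf Tx_t-x_t),\qquad sp(x)=\max_s x(s)-\min_s x(s).$$
This is the quantity in the stopping rule of robust relative value iteration.

At time $t$ the scheme returns a policy $\pi_t$ greedy for $x_t$. We call the scheme *$n$-sensitive* on a model if $\pi_t$ is $n$-discount optimal for all large $t$. All our results hold however ties are broken.

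**The limit method.** A *schedule* is a sequence $\gamma_t\in(0,1)$ whose horizon $\ell_t=1/(1-\gamma_t)$ satisfies $\ell_{t+1}\le\ell_t+1$. The limit method starts at $V_0=0$ and computes
$$V_{t+1}(s)=\max_a\{(1-\gamma_t)r(s,a)+\gamma_t\sigma_{\mathcal P^a_s}(V_t)\}.$$
With $x_t=(\ell_t-1)V_t$, this becomes
$$V_{t+1}=\frac{\mathbf Tx_t}{\ell_t},\qquad x_{t+1}=(1-\rho_t)\mathbf Tx_t,\qquad \rho_t=\frac{1+\ell_t-\ell_{t+1}}{\ell_t}\in[0,1).\tag{1}$$
So the limit method is an averaging scheme, with the same maximizing actions.

**Definable sets.** A set or function is *definable* if it has a first-order description using real constants, $+$, $\times$, $<$ and $\exp$. Polytopes and KL, $\chi^2$ and $\ell_p$ balls are definable. A schedule is definable if it agrees with a definable function for large $t$. We use two standard consequences of o-minimality (Wilkie 1996; van den Dries 1998).

- **(D1)** For each finite $p$, a definable function on $\mathbb R^k$ is $C^p$ on each of finitely many connected open sets whose union is dense.
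- **(D2)** A definable function of one variable is $C^1$ and monotone near $+\infty$ and near $0^+$, so it has limits there in $[-\infty,\infty]$.

By (D2) and l'Hôpital's rule, if $\phi$ and $\chi$ are definable, $\phi=o(\chi)$, and $\chi>0$ tends to $0$ or $\infty$, then $\phi'=o(\chi')$.

## 3 Lower Bounds for Robust Average-Reward MDPs

For $\gamma_t=\frac{t+1}{t+2}$, equation (1) gives $\rho_t=0$. The original limit method is therefore rescaled undiscounted value iteration, and it shares that method's insensitivity to early rewards.

**Example 1.** At state $A$ the agent either stays or moves to $B$, with reward 0 in both cases. State $B$ pays 1 and leads to $C$. State $C$ pays $-\frac12$ and leads to $A$ or $C$ with equal probability. Both policies are unichain and aperiodic.

Staying has discounted value 0 at $A$, while moving has value $2\gamma/(2+\gamma+\gamma^2)\to\frac12$. However, $x_2=(1,\frac12,-\frac34)$, and induction gives $x_t(A)=1>x_t(B)$ and $x_t(C)<0$ for all $t\ge2$. The method stays forever, which is not bias optimal.

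Section 4 shows that this failure at order 0 is easy to repair. Our main result shows that higher orders have an unavoidable cost.

**Theorem 1 (Lower bound).** *Let $n\ge1$, and let $K\subseteq\Delta_k$ be a compact definable set whose convex hull is not a polytope. For every $L>0$ there is a robust MDP with $(k+1)(n+3)+1$ states, and with rewards bounded in terms of $K$ and $n$ only, that has the following properties.*

1. *One state has two actions and the others have one. One state–action pair has uncertainty set $K$, and all other transitions are known. Every induced chain is unichain and aperiodic.*
2. *The same policy is uniquely optimal for every $\gamma\in(0,1)$.*
3. *Every averaging scheme that is $n$-sensitive on this model satisfies*
$$\mathrm{res}_t\ge L\,t^{-1/n}\quad\text{for all large }t.$$
*If the scheme is the limit method, then for all large $t$ also*
$$\|V_{t+1}-g^*\|_\infty\ge\tfrac12(1-\gamma_t)\ge(1-\gamma_0)L\,t^{-1/n}.$$

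Plain value iteration converges geometrically on this model. By contrast, a scheme that settles on the Blackwell optimal policy needs $\Omega(\epsilon^{-n})$ steps to reach residual $\epsilon$. The exponent is linear in the number of states.

The idea is as follows. An iterate gives the reward $j$ steps ahead some weight $\theta_j$. Exact discounting satisfies $\theta_2=\theta_1^2/\theta_0$, and a changing discount factor violates this identity in proportion to its speed. A curved support function can compute the quadratic term, and a path of rewards can read off $\theta_2$. Our model compares the two with a tolerance of order $\rho_t^{n+1}$. Roughly, this forces $\rho_t-\rho_{t+1}=O(\rho_t^{n+1})$.

Without definability, no rate survives even at order 1.

**Theorem 2 (Compact sets).** *Consider 17-state models with property 1 of Theorem 1, where $K\subseteq\Delta_3$ is compact and convex.*

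*(a) For every sequence $\epsilon_t\to0$, there is such a model in which one policy is uniquely optimal for all $\gamma\in(0,1)$, and every 1-sensitive averaging scheme has $\mathrm{res}_t\ge\epsilon_t$ for all large $t$.*

*(b) There is such a model in which one policy is optimal for all $\gamma\in(0,1)$, and every 1-sensitive averaging scheme has $\inf_t\mathrm{res}_t>0$.*

**Remark 1.** These bounds concern averaging schemes whose policy is right at all large times. They do not cover policy iteration, extrapolation with negative coefficients, or methods that report a policy only at selected times, such as the ends of long stages with a frozen discount factor.

## 4 Limit Approach with Matching Rates

The upper bounds use only the limit method. We begin with the schedules
$$\gamma_t=\frac{t+1}{t+1+c},\qquad\text{for which}\quad\rho_t=\frac{c-1}{t+1+c}.\tag{2}$$
The original schedule is $c=1$.

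**Theorem 3 (Bias optimality).** *For $c>2$, schedule (2) is 0-sensitive on every model, and both $\mathrm{res}_t$ and $\|V_t-g^*\|_\infty$ are $O(1/t)$. Moreover, for $\gamma$ near 1 every $\gamma$-optimal policy is bias optimal.*

The last assertion strengthens Theorem 5 of Wang et al. (2023) by one order, and no further order can be gained. In the model of Theorem 2(b), a policy that is not 1-discount optimal is $\gamma$-optimal at every $\gamma=1-4^{-l}$, $l\ge1$.

For definable sets we obtain an exact criterion.

**Theorem 4 (Definable sets).** *Let $n\ge1$. A definable schedule with $\gamma_t\to1$ is $n$-sensitive on every model with definable uncertainty sets if and only if*
$$t(1-\gamma_t)^n\to\infty.$$
*In that case, $\mathrm{res}_t$ and $\|V_t-g^*\|_\infty$ are $O(1-\gamma_t)$ on every such model.*

For example, $\gamma_t=1-(t+2)^{-b}$ with $0<b\le1$ works exactly when $b<1/n$. The exponent in Theorem 1 is therefore sharp, and no averaging scheme has a better exponent than the limit method.

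The exclusion of polytopes from Theorem 1 is also necessary.

**Theorem 5 (Polytopes).** *Let $n\ge0$ and $c>n+2$. If every uncertainty set is a polytope, then schedule (2) is $n$-sensitive, with the $O(1/t)$ rates of Theorem 3.*

## 5 Examples

We apply these results to the three uncertainty models studied by Wang et al. (2023).

**Contamination and total variation.** Both give polytopes. By Theorem 5, any fixed order of sensitivity is compatible with the rate $O(1/t)$.

**KL divergence.** Let $K=\{q:D_{KL}(q\|p)\le R\}$ with $R>0$, where $p$ has full support on at least three points and $\min_ip_i<e^{-R}$. Then $K$ misses a neighborhood of some vertex of the simplex. Segments from $p$ to that neighborhood meet the level set $\{D_{KL}=R\}$ in infinitely many points. All of them are extreme points of $K$, by strict convexity. So Theorem 1 applies.

The lower bound persists when all state–action pairs have the same radius.

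**Proposition 1.** *For $0<R<\log\frac54$, properties 2 and 3 of Theorem 1 hold in a unichain aperiodic model with $4n+13$ states in which every uncertainty set is a KL ball of radius $R$.*

## 6 Conclusion

For general compact uncertainty sets, the limit method can be strengthened from average optimality to bias optimality, and no further. Higher orders depend on the geometry of the sets. Polytopes allow every fixed order at rate $O(1/t)$. For every other definable convex set, the critical rate at order $n$ is $t^{-1/n}$, and no averaging of Bellman updates improves it.

## Appendix A: A Family of Robust MDPs

Fix $m\ge2$, a compact set $K\subseteq\Delta_k$, and polynomials $f_0,\dots,f_k$ in $z$ of degree at most $m$ with $f_1-f_2=1$. Write
$$f=(f_1,\dots,f_k),\qquad \rho=1-z,\qquad G(z)=\frac z{2-z}=\sum_{j\ge1}2^{-j}z^j.$$
The states are $o$ and the pairs $(i,j)$ with $0\le i\le k$ and $-1\le j\le m$.

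- The *waiting state* $(i,-1)$ pays $B$. It stays put with probability $\frac12$ and otherwise moves to $(i,0)$. We take $B=0$ except in Appendix H.
- For $j\ge0$, state $(i,j)$ pays the coefficient of $z^j$ in $f_i$. It moves to $(i,j+1)$, or to $o$ if $j=m$.
- At $o$, both actions pay 0. Action 0 moves to $(0,-1)$. Action 1 moves to $(i,-1)$ with probability $q_i$, where nature chooses $q\in K$.

Call $o$, or the second coordinate $j$, the *position* of a state. Whatever the agent and nature do, the position follows one fixed irreducible aperiodic Markov chain. Hence, for some fixed $J$, the probability of being at $o$ after $J$ steps is bounded below. All induced chains are therefore unichain and aperiodic, and $\mathbf T^J$ is a span contraction.

Let $\pi^0,\pi^1$ be the two policies. Solving their discounted Bellman equations gives
$$V^{\pi^1}_\gamma(o)-V^{\pi^0}_\gamma(o)=\frac{\gamma G(\gamma)\,D(\gamma)}{1-\gamma^{m+2}G(\gamma)},\qquad D(\gamma)=\sigma_K(f(\gamma))-f_0(\gamma).\tag{3}$$
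The denominator is asymptotic to $(m+4)(1-\gamma)$.

Now fix an averaging scheme. The constants $c_t$ affect neither policies nor residuals, so set them to zero. Let $M=(\mu_{t,j})$ act on sequences indexed by time. It is nonnegative, satisfies $M\mathbf 1\le\mathbf 1$, and is strictly lower triangular, so power series in $M$ are well defined. For a polynomial $F=\sum_jF_jz^j$, put
$$\langle F\rangle=F(M)\,MG(M)\mathbf 1,\qquad\|F\|=\sum_j2^j|F_j|,\qquad\alpha=\langle1\rangle,\qquad\beta=\langle\rho\rangle.$$

**Lemma 1.** *The following hold for every $t$.*

*(i) Action 1 is greedy for $x_t$ if and only if $\langle q^\top f-f_0\rangle_t\ge0$ for all $q\in K$.*

*(ii) We have $0\le\alpha_t\le1$ and $\beta_t\ge0$, with $\beta_t>0$ whenever $\alpha_t>0$. Also $|\langle F\rangle_t|\le\|F\|\alpha_t$ and $|\langle\rho F\rangle_t|\le\|F\|\beta_t$.*

*(iii) For real $u$, $\;(1-u)\langle F\rangle_t=\sum_{j<t}\mu_{t,j}\langle F\rangle_j+\langle(\rho-u)F\rangle_t$.*

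*(iv) $\beta_t\le2\,\mathrm{res}_t$ and $\alpha_t\ge1-3\,\mathrm{res}_t$.*

*(v) For the limit method, $\|V_{t+1}-g^*\|_\infty\ge1/(2\ell_t)$. If also $\beta_j\ge\xi\alpha_j$ for all $j\le t$, with $0<\xi\le1$, then $\ell_t\le4\ell_0/\xi$.*

*Proof.* Let $y_t=\mathbf Tx_t$, so that $x(s)=My(s)$ for each state $s$. The definition of $\mathbf T$ gives
$$y(i,0)=f_i(M)\mathbf 1+Y,\qquad y(i,-1)=G(M)f_i(M)\mathbf 1+Y',\tag{4}$$
where the sequences $Y,Y'$ do not depend on $i$.

(i) By (4), $x(i,-1)=\langle f_i\rangle+MY'$. Compare the two actions at $o$.

(ii) The numbers $\theta_j=(M^j\mathbf 1)_t$ are nonincreasing in $j$, start at 1, and vanish for $j>t$. We have
$$\alpha_t=\sum_{j\ge1}2^{-j}\theta_{j+1},\qquad\beta_t=\sum_{j\ge1}2^{-j}(\theta_{j+1}-\theta_{j+2}).$$
If $\beta_t=0$, then $\theta_2=\theta_3=\dots=0$, so $\alpha_t=0$. This proves the first sentence.

Put $\omega=(I-M)\mathbf 1\ge0$. Then $(I-M)\alpha=\beta\ge0$ and $(2I-M)\beta=M^2\omega\ge0$. Thus $0\le M^j\alpha\le\alpha$ and $0\le M^j\beta\le2^j\beta$, which gives both bounds.

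(iii) Use $1-u=z+(\rho-u)$.

(iv) Compare $y-x=(I-M)y$ at the states $(1,0)$ and $(2,0)$, and then at $(1,-1)$ and $(2,-1)$. By (4) and $f_1-f_2=1$, the differences are $\omega$ and $G(M)\omega$. Both are therefore at most $\mathrm{res}$. Now use
$$\beta=2G(M)\omega-M\omega,\qquad\mathbf 1-\alpha=\omega+2G(M)\omega.$$
These follow from $zG=2G-z$ and $1-zG=(1-z)(1+2G)$.

(v) By (1) and (4), $V_{t+1}(1,0)-V_{t+1}(2,0)=1/\ell_t$. Since $g^*$ is constant, the first claim follows.

Let $N=(I-M)^{-1}\ge0$. Then $\xi(N\alpha)_t\le(N\beta)_t=\alpha_t\le1$. Also $N(\mathbf 1-\alpha)=(I+2G(M))\mathbf 1\le3\cdot\mathbf 1$. By (1), $(I-M)\ell\le\ell_0\mathbf 1$. Hence $\ell_t\le\ell_0(N\mathbf 1)_t\le\ell_0(3+1/\xi)\le4\ell_0/\xi$. ∎

## Appendix B: Proof of Theorem 1

Let $m=n+1$.

**Step 1: a point of curvature.** By (D1), $\sigma_K$ is $C^{m+1}$ on finitely many connected open sets with dense union. Its gradient at such a point is the unique minimizer in $K$.

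Suppose its Hessian vanished on all these sets. Then finitely many points of $K$ would attain $\sigma_K$ on a dense set, and hence everywhere. The convex hull of $K$ would be a polytope. So $\sigma_K$ is $C^{m+1}$ near some $v$ at which its Hessian $H$ is nonzero.

The vector $v$ is not constant, because at a constant vector every point of $K$ is a minimizer. Relabel coordinates and rescale $v$ so that $v_1-v_2=1$. By concavity, $e^\top He<0$ for some $e$. By homogeneity $Hv=0$, so we may subtract a multiple of $v$ from $e$ to obtain $e_1=e_2$.

**Step 2: the model.** Let $\varepsilon>0$ be small, as specified below. Put
$$\psi(u)=\sigma_K(v+\tau ue),\qquad \psi_j=\psi^{(j)}(0)/j!,\qquad\kappa=-\psi_2>0.$$
As $\tau\to0$, $\kappa$ has order $\tau^2$, while the derivatives of $\psi$ of orders $3,\dots,m+1$ are $O(\tau^3)$. Choose $\tau\in(0,1]$ so that $\psi$ is $C^{m+1}$ near $[0,1]$ and these derivatives are at most $\varepsilon\kappa$ in absolute value on $[0,1]$. Use the model of Appendix A with
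$$f=v+\tau\rho e,\qquad f_0=p(\rho),\qquad p(u)=\sum_{j=0}^m\psi_ju^j-\varepsilon\kappa u^m.$$
It has the stated size and property 1, and its rewards are bounded independently of $\varepsilon\le1$.

Let $\delta=(\psi-p)/\kappa$. Taylor's theorem gives, on $[0,1]$,
$$\tfrac12\varepsilon u^m\le\delta(u)\le2\varepsilon u^m,\qquad0\le\delta'(u)\le(m+1)\varepsilon u^{m-1}.\tag{5}$$
In (3) we have $D(\gamma)=\kappa\,\delta(1-\gamma)$. So $\pi^1$ is uniquely optimal for every $\gamma\in(0,1)$, which is property 2. The loss of $\pi^0$ has order $(1-\gamma)^n$, so $\pi^0$ is not $n$-discount optimal.

Fix an $n$-sensitive scheme. There is then a $t_0$ such that action 1 is greedy for all $t>t_0$.

**Step 3: a family of linear inequalities.** Define the polynomial $Q_u$ by
$$p(\rho)=p(u)+p'(u)(\rho-u)-\kappa(\rho-u)^2Q_u.$$
Then $Q_u-1$ is a polynomial in $(u,z)$ of degree at most $m$. Its coefficients are at most $C_m\varepsilon$ in absolute value, where $C_m$ depends only on $m$. Set
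$$\Lambda_t(u)=\langle(\rho-u)Q_u\rangle_t.$$
If $\varepsilon$ is small in terms of $m$, Lemma 1(ii) gives
$$|\Lambda_t(0)-\beta_t|\le\tfrac12\beta_t,\qquad|\Lambda_t'(u)+\alpha_t|\le\tfrac12\alpha_t\quad(0\le u\le1).\tag{6}$$
In particular, $\Lambda_t$ is nonincreasing on $[0,1]$, and
$$\tfrac12\beta_t-\tfrac32u\alpha_t\le\Lambda_t(u)\le\tfrac32\beta_t-\tfrac12u\alpha_t.\tag{7}$$

For $u\in[0,1]$, let $q\in K$ attain $\psi(u)$. The affine function $\rho\mapsto q^\top f$ lies above $\psi$ and touches it at $u$, so it equals $\psi(u)+\psi'(u)(\rho-u)$. Applying Lemma 1(i) to this $q$ gives, for $t>t_0$,
$$\langle(\rho-u)^2Q_u\rangle_t\ge-\delta(u)\alpha_t-\delta'(u)(\beta_t-u\alpha_t).\tag{8}$$

**Step 4: induction.** By Lemma 1(ii), there is $u_*\in(0,\frac12]$ with $\beta_j\ge3u_*\alpha_j$ for all $j\le t_0$. Let $\eta=8(m+2)\varepsilon$, and require $\eta\le1$. Define
$$u_t=u_*\quad(t\le t_0),\qquad u_t=u_{t-1}-\eta u_{t-1}^m\quad(t>t_0).$$
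We claim that
$$\Lambda_j(u_t)\ge0\quad\text{for all }j\le t.\tag{9}$$

For $t\le t_0$, this follows from (7). Let $t>t_0$, assume (9) at time $t-1$, and put $u=u_{t-1}$. Monotonicity of $\Lambda_j$ settles every $j<t$. It also settles $j=t$ if $\Lambda_t(u)\ge0$.

Suppose instead that $\Lambda_t(u)<0$. Then (7) gives $\beta_t\le3u\alpha_t$. By Lemma 1(iii), the induction hypothesis, (8) and (5),
$$(1-u)\Lambda_t(u)=\sum_{j<t}\mu_{t,j}\Lambda_j(u)+\langle(\rho-u)^2Q_u\rangle_t\ge-2(m+2)\varepsilon u^m\alpha_t.$$
Since $u\le\frac12$, this gives $\Lambda_t(u)\ge-\frac12\eta u^m\alpha_t$. By (6),
$$\Lambda_t(u_t)\ge\Lambda_t(u)+\tfrac12\alpha_t(u-u_t)\ge0.$$
This proves (9).

**Step 5: the rate.** By (7) and (9), $\beta_j\ge\frac13u_t\alpha_j$ for all $j\le t$. Lemma 1(iv) gives $2\,\mathrm{res}_t\ge\frac13u_t(1-3\,\mathrm{res}_t)$, and so $\mathrm{res}_t\ge u_t/15$. For the limit method, Lemma 1(v) gives
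$$\|V_{t+1}-g^*\|_\infty\ge\tfrac12(1-\gamma_t)\ge(1-\gamma_0)u_t/24.$$
Finally, $u_t\to0$ and $u_t^{-n}-u_{t-1}^{-n}\to n\eta$, so $u_t\sim(n\eta t)^{-1/n}$. Choosing $\varepsilon$ with $(n\eta)^{-1/n}>24L$ proves property 3. Every condition on $\varepsilon$ involves only $n$ and $L$, so the model does not depend on the scheme. ∎

## Appendix C: Proof of Theorem 2

Use Appendix A with $m=2$, $k=3$, $f=(1,0,-\rho)$ and $f_0=-\rho^2$. For $l\ge1$, let $u_l=4^{-l}$ and choose $\eta_l\in[0,u_l/2]$. Let $K$ be the closed convex hull of the points
$$q^{(l)}=\big(u_l^2+\eta_l,\ 1-u_l^2-\eta_l-2u_l,\ 2u_l\big).$$
Then $q^{(l)\top}f-f_0=(\rho-u_l)^2+\eta_l$, and therefore
$$D(\gamma)=\inf_l\{(1-\gamma-u_l)^2+\eta_l\}\ge0.$$
By (3), $\pi^1$ is optimal for every $\gamma\in(0,1)$, and uniquely so if every $\eta_l>0$. At $1-\gamma=2u_l$ we have $D(\gamma)\ge(1-\gamma)^2/4$. Hence $\pi^0$ is not 1-discount optimal.

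For a 1-sensitive scheme, action 1 is thus greedy after some time $t_0$. By Lemma 1(ii), for every large $l$ the sequence $\Lambda_t=\beta_t-u_l\alpha_t$ is nonnegative for $t\le t_0$. For $t>t_0$, parts (i) and (iii) of Lemma 1 give
$$(1-u_l)\Lambda_t\ge\sum_{j<t}\mu_{t,j}\Lambda_j-\eta_l.$$
By induction, $\Lambda_t\ge-4^t\eta_l$ for all $t$. Lemma 1(iv) now yields
$$5\,\mathrm{res}_t\ge u_l-4^t\eta_l\qquad\text{for all }t\text{ and all large }l.$$

For (b), take every $\eta_l=0$. In this model $D(1-u_l)=0$, which also proves the statement following Theorem 3.

For (a), choose increasing positive integers $N_l$ such that $\epsilon_t\le u_{l+1}/10$ for $t>N_l$. Take $\eta_l=4^{-N_l}u_l/2$. For large $l$ and $N_{l-1}<t\le N_l$, we get $\mathrm{res}_t\ge u_l/10\ge\epsilon_t$. ∎

## Appendix D: Tracking the Discounted Solution

In Appendices D–F, vectors are taken modulo constants unless stated otherwise. We use the norm $sp$ and representatives that vanish at a fixed state. Let $\mathcal Q$ be the compact set of stochastic matrices whose row $s$ lies in the convex hull of $\bigcup_a\mathcal P^a_s$.

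**Lemma 2.** *(i) For all $x,x'$ there is $P\in\mathcal Q$ with $\mathbf Tx-\mathbf Tx'=P(x-x')$. Each row of $P$ is a convex combination of two rows. Each of the two belongs to an action that is greedy at one of $x,x'$, and is worst-case for that action at the other.*

*(ii) There is $C$ such that $sp(x)\le C\,sp\big(x-(1-\rho)Px\big)$ for all $x$, all $P\in\mathcal Q$ and all $\rho\in[0,1]$.*

*Proof.* (i) Let $a$ be greedy for $x$ at $s$, and let $q\in\mathcal P^a_s$ minimize $q^\top x'$. Then $\mathbf Tx(s)-\mathbf Tx'(s)\le q^\top(x-x')$. Exchanging $x$ and $x'$ gives a row $q'$ with the reverse inequality. Some convex combination of $q$ and $q'$ gives equality.

(ii) The support of each $P\in\mathcal Q$ contains that of a matrix induced by a policy and a kernel. So $P$ is unichain. It follows that $x-(1-\rho)Px$ is constant only if $x$ is. For $\rho>0$, invert the matrix. For $\rho=0$, multiplying by a stationary distribution shows that the constant is zero, and $Px=x$ forces $x$ to be constant. Compactness gives $C$. ∎

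For $\rho\in(0,1]$, let $X(\rho,d)$ be the unique solution of
$$\Phi_\rho(x):=x-(1-\rho)\mathbf Tx=d.$$
It exists by contraction. Lemma 2 gives
$$sp(x-x')\le C\,sp(\Phi_\rho x-\Phi_\rho x').\tag{10}$$
Hence $X$ is bounded and Lipschitz in $(\rho,d)$ for bounded $d$.

Write $X(\rho)=X(\rho,0)$, which equals $\gamma V^*_\gamma$ for $\gamma=1-\rho$. As $\rho\to0$ it converges to a fixed point $h$ of $\mathbf T$. In terms of actual vectors, $\mathbf Th=h+g\mathbf 1$ for some $g$. By Theorem 7 of Wang et al. (2023), every solution of this equation has $g=g^*$.

For the limit method, consider the actual vectors $\xi_t=x_t-h-(\ell_t-1)g^*\mathbf 1$. By (1),
$$\|\xi_{t+1}\|_\infty\le(1-\rho_t)\|\xi_t\|_\infty+\rho_t\|h\|_\infty.$$
They are therefore bounded. For every schedule with $\gamma_t\to1$, this gives
$$\|V_t-g^*\|_\infty=O(1-\gamma_t).\tag{11}$$

Define the *gap* of an action by
$$\Gamma_\rho(s,a)=\mathbf TX(\rho)(s)-r(s,a)-\sigma_{\mathcal P^a_s}(X(\rho))\ge0.$$
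By contraction, $\|V^*_{1-\rho}-V^\pi_{1-\rho}\|_\infty\le\max_s\Gamma_\rho(s,\pi(s))/\rho$. So a policy whose gaps are all $o(\rho^{n+1})$ is $n$-discount optimal.

**Lemma 3.** *Let $n\ge0$, and suppose that:*

1. *$\rho_t>0$ for large $t$, $\rho_t\to0$, and $1/\rho_{t+1}-1/\rho_t\to\nu<1/(n+1)$;*
2. *each ratio $\Gamma_\rho(s,a)/\rho^{n+1}$ has a limit in $[0,\infty]$ as $\rho\to0$;*
3. *there are $d_t=o(\rho_t^{n+1})$ such that $\bar x_t=X(\rho_t,d_t)$ satisfies $R_t:=\bar x_{t+1}-\bar x_t+d_t=o(\rho_t^{n+2})$.*

*Then the limit method is $n$-sensitive and $\mathrm{res}_t=O(\rho_t)$.*

*Proof.* By definition, $\bar x_{t+1}=(1-\rho_t)\mathbf T\bar x_t+R_t$. Let $e_t=sp(x_t-\bar x_t)/\rho_t^{n+1}$. Since $\rho_t/\rho_{t+1}=1+(\nu+o(1))\rho_t$,
$$e_{t+1}\le\big(1-(1-(n+1)\nu+o(1))\rho_t\big)e_t+o(\rho_t).$$
Also $1/\rho_t=O(t)$, so $\sum_t\rho_t=\infty$. Therefore $e_t\to0$, and $sp(x_t-X(\rho_t))=o(\rho_t^{n+1})$.

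An action greedy for $x_t$ has gap $\Gamma_{\rho_t}\le sp(x_t-X(\rho_t))$. So if an action is greedy infinitely often, its limit in condition 2 is zero. This proves sensitivity. Finally, $\mathrm{res}_t\le2\,sp(x_t-h)=O(\rho_t)$. ∎

## Appendix E: Proof of Theorem 3

We apply Lemma 3 with $n=0$. Condition 1 holds with $\nu=1/(c-1)<1$.

**Condition 2.** Each support function is concave and Lipschitz. So $\mathbf T$ has a directional derivative $\mathbf T'$ at $h$, and as $\rho\downarrow0$ and $\zeta'\to\zeta$,
$$\Phi_\rho(h+\rho\zeta')=\rho(\zeta+h-\mathbf T'\zeta)+o(\rho).$$
Let $\zeta$ be a limit point of the bounded family $(X(\rho)-h)/\rho$ as $\rho\to0$. Then $\mathbf T'\zeta=\zeta+h$. Consequently $\Phi_\rho(h+\rho\zeta)=o(\rho)$, and (10) gives
$$X(\rho)=h+\rho\zeta+o(\rho).$$
Every gap therefore has a right derivative at $\rho=0$, which gives condition 2.

This also proves the last assertion of the theorem. An action whose gap is not $o(\rho)$ has positive gap for all small $\rho$, so no $\gamma$-optimal policy uses it when $\gamma$ is near 1.

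**Condition 3.** Let $b_t=\rho_t-\rho_{t+1}=O(t^{-2})$ and $d_t=b_t\zeta$. Then $\bar x_t=h+\rho_t\zeta_t$ with $\zeta_t\to\zeta$, and $\bar x_{t+1}-\bar x_t=O(t^{-2})$. Let $P_t$ be the matrix of Lemma 2(i) for $\bar x_{t+1}$ and $\bar x_t$. Subtracting the equations that define these two vectors, and using $d_{t+1}-d_t=O(t^{-3})$, gives
$$(I-P_t)(\bar x_{t+1}-\bar x_t)=b_th+o(t^{-2}).\tag{12}$$

We claim that $P_t\zeta\to\mathbf T'\zeta$ (compare Rockafellar 1970, Theorem 24.6). Let $\sigma=\sigma_{\mathcal P^a_s}$, and let $q$ attain $\sigma(\bar x_t)$. Then
$$\sigma(h+2\rho_t\zeta_t)-\sigma(\bar x_t)\le\rho_t\,q^\top\zeta_t\le\sigma(\bar x_t)-\sigma(h).$$
So $q^\top\zeta$ tends to the directional derivative $\sigma'(h;\zeta)$, uniformly over such $q$. If $a$ is greedy for $\bar x_t$ at $s$ infinitely often, then $r(s,a)+\sigma$ and $\mathbf T(\cdot)(s)$ agree along that subsequence. Hence $\sigma'(h;\zeta)=\mathbf T'\zeta(s)$. The description of the rows in Lemma 2(i) now proves the claim.

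Thus $(I-P_t)d_t=-b_th+o(t^{-2})$. Adding (12) gives $(I-P_t)R_t=o(t^{-2})$, so $R_t=o(\rho_t^2)$ by Lemma 2(ii). Lemma 3 and (11) finish the proof. ∎

## Appendix F: Proof of Theorem 4

Necessity follows from Theorem 1, because $L$ is arbitrary.

For sufficiency, treat $t$ as a large real variable. We have $\ell_t=o(t^{1/n})$, so (D2) gives $\ell'_t\to0$. By (1), $\rho_t\sim1-\gamma_t$. Then $\rho_t^{-n}=o(t)$, so $(\rho_t^{-n})'\to0$. It follows that
$$\rho'_t=o(\rho_t^{n+1}),\qquad\rho_t-\rho_{t+1}=o(\rho_t^{n+1}).$$
Condition 1 of Lemma 3 therefore holds with $\nu=0$. The map $X$ is definable, being the unique solution of a definable equation. So condition 2 holds by (D2).

For condition 3, take $d_t=X(\rho_t)-X(\rho_{t+1})$ and put $\phi_t=\bar x_t-X(\rho_t)$. Both are $o(\rho_t^{n+1})$, because $X$ is Lipschitz. By construction, $R_t=\phi_{t+1}-\phi_t$. Since $\phi$ is definable, (D2) gives
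$$\phi'_t=o(\rho_t^n\rho'_t)=o(\rho_t^{2n+1}).$$
As $n\ge1$, integrating over $[t,t+1]$ gives $R_t=o(\rho_t^{n+2})$. Lemma 3 and (11) finish the proof. ∎

## Appendix G: Proof of Theorem 5

For each vertex $q$ of $\mathcal P^a_s$, let
$$A^{s,a,q}(\rho)=\rho\big[r(s,a)+(1-\rho)q^\top V^*_{1-\rho}-V^*_{1-\rho}(s)\big].$$
The Bellman equation says that $\max_a\min_qA^{s,a,q}=0$. This is a condition on signs only.

We recall Blackwell's argument that $V^*_{1-\rho}$ is rational for small $\rho$. One policy and one kernel of vertices attain it along some sequence $\rho\to0$. Their value is a rational function, so the functions $A^{s,a,q}$ formed from it have constant signs for small $\rho>0$. That value therefore solves the Bellman equation for all small $\rho$.

Since $\rho V^*_{1-\rho}$ is bounded, it has an expansion $\sum_{j\ge0}v_j\rho^j$. With $v_{-1}=0$, the coefficients of $A^{s,a,q}$ are
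$$A_j=r(s,a)\mathbb 1_{j=1}+q^\top(v_j-v_{j-1})-v_j(s).$$

Let $W_t=\prod_{j<t}\gamma_j^{-1}=\binom{t+c}t$ and $U_t=W_tV_t$. Write $\nabla$ for the backward difference. The limit method becomes
$$U_{t+1}(s)=\max_a\min_q\{(\nabla W_{t+1})\,r(s,a)+q^\top U_t\}.\tag{13}$$
The number $\nabla^jW_t$ is the coefficient of $z^t$ in $(1-z)^{j-c-1}$. It is $O(t^{c-j})$ for every $j$. For $j\le n+3<c+1$, it is asymptotic to a positive multiple of $t^{c-j}$.

Put $\bar U_t=\sum_{j=0}^{n+3}v_j\nabla^jW_t$. Using $\nabla^jW_t=\nabla^jW_{t+1}-\nabla^{j+1}W_{t+1}$, we obtain
$$(\nabla W_{t+1})\,r(s,a)+q^\top\bar U_t-\bar U_{t+1}(s)=\sum_{j=0}^{n+3}A_j\nabla^jW_{t+1}+O(t^{c-n-4}).\tag{14}$$
For large $t$, the sum on the right is either zero or has the sign of $A^{s,a,q}$ near $0^+$. Its max–min over $a$ and $q$ is therefore zero. So $\bar U$ satisfies (13) up to an error $O(t^{c-n-4})$. The update (13) is nonexpansive in the sup norm, so summing the errors and using $c>n+2$ gives
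$$\|U_t-\bar U_t\|_\infty=o(t^{c-n-2}).$$

Suppose that $\Gamma_\rho(s,a)$ is not $o(\rho^{n+1})$. Since $\rho\Gamma_\rho(s,a)=-\min_qA^{s,a,q}(\rho)$, there is a vertex $q$ whose first nonzero coefficient $A_j$ is negative and has $j\le n+2$. By (14), action $a$ then falls short of the maximum in (13) by $\Omega(t^{c-n-2})$. It is therefore not greedy for large $t$, which proves $n$-sensitivity. The rates follow from Theorem 3. ∎

## Appendix H: Proof of Proposition 1

Let $K$ be the KL ball of radius $R$ around the uniform distribution on three points. Let $\mathcal M_B$ be the model of Appendix B with waiting reward $B$. The reward $B$ cancels in (3) and enters (4) only through $Y$ and $Y'$. So properties 2 and 3 hold in $\mathcal M_B$ for every $B$.

A KL ball around a deterministic transition is a singleton. At the waiting states, take the nominal exit probability $p\in(\frac15,\frac12)$ with $4p(1-p)=e^{-2R}$. The ball of radius $R$ then allows exactly the exit probabilities in an interval $[p_-,\frac12]$. Here $p_->0$, because $-\log(1-p)>\log\frac54>R$. The resulting KL model is unichain and aperiodic.

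Its Bellman updates agree with those of $\mathcal M_B$ at every vector $x$ satisfying
$$x(i,-1)\ge x(i,0)\quad\text{for all }i.\tag{15}$$
It suffices to prove (15), for large $B$, for the discounted values and all iterates of $\mathcal M_B$.

For the discounted value $V$ of either policy,
$$V(i,-1)-V(i,0)=\frac{2\,(B-(1-\gamma)V(i,0))}{2-\gamma}.$$
This is nonnegative once $B$ is the largest reward.

For the iterates, let $P$ be the transition matrix of the position chain. Let $Z_N$ be the expected number of visits to position $-1$ at times $0,\dots,N-1$, as a function of the starting position. With $\theta_j=(M^j\mathbf 1)_t$, we have
$$x_t=x^0_t+B\sum_{N\ge1}(\theta_N-\theta_{N+1})Z_N,$$
where $x^0_t$ is the iterate in $\mathcal M_0$ with the same coefficients.

Let $h$ be the fixed point of Appendix D for $\mathcal M_0$. Nonexpansiveness and induction give $sp(x^0_t-h)\le sp(h)$. Hence $sp(\mathbf Tx_t^0)\le2\,sp(h)$ for all $t$, and so $sp(x^0_t)\le2\theta_1\,sp(h)$.

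The differences $E_N=Z_N(-1)-Z_N(0)$ satisfy $E_1=1$ and
$$E_{N+1}=\tfrac12E_N+1-P^N(0,-1).$$
They are positive and converge to a positive limit, so $E=\inf_NE_N>0$. Therefore
$$x_t(i,-1)-x_t(i,0)\ge\theta_1\big(BE-2\,sp(h)\big).$$
Thus (15) holds for every scheme once $B\ge2\,sp(h)/E$. ∎
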